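# Exact Statistical-Computational Tradeoffs in Mixed Sparse Linear Regression, Without the Low-Degree Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of two $k$-sparse signals in $\mathbb R^p$ from $n$ unlabelled linear measurements. Arpino and Venkataramanan used the low-degree conjecture to predict a tradeoff between samples and running time for this problem. They asked whether algebraic algorithms can evade it when there is no noise.

We prove the tradeoff unconditionally, with its exact constant, for a class of algorithms that includes exact arithmetic. An algorithm of *order $s$* adaptively requests aggregates (sums, maxima, parities, linear spans) of arbitrary functions of $s$ columns of the design. It may process the answers with unlimited computing power. Consider flat signals $\beta_2=-\beta_1$ with mixing weight $\phi$, and put $\rho^2=\mathrm{SNR}/(\mathrm{SNR}+1)$. If $k$ and the number of answer bits are at most a small power of $p$, the threshold at each fixed order is
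$$n^*_s=\frac{2\log p}{(2\phi-1)^2\rho^2/k+s\rho^4/k^2}.$$
Below it, no such algorithm detects the signal or finds even one support index. Above it, one query recovers the support. For noiseless sparse phase retrieval the threshold is $2k^2\log p/s$.

The lower bound follows from a theorem about every problem with $k$ planted columns. It bounds the total variation distance between the algorithm's views under the two hypotheses by a power of the degree-$s$ advantage, and it needs no added noise. The proof rests on a new communication lower bound for set disjointness among colluding parties.

## 1 Introduction

This paper concerns two-component mixed sparse linear regression (MSLR), a sparse version of the model of Quandt and Ramsey [18].

**Definition 1 (MSLR).** Let $X\in\mathbb R^{n\times p}$ have i.i.d. $\mathcal N(0,1)$ entries and rows $x_i$. We observe $X$ and
$$y_i=z_i\langle x_i,\beta_1\rangle+(1-z_i)\langle x_i,\beta_2\rangle+w_i,\qquad i\in[n],$$
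where $z_i\sim\mathrm{Bernoulli}(\phi)$ and $w_i\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma\ge0$. The signals have equal norm, and the union of their supports has size $k$. *Recovery* asks for this union. *Detection* asks to distinguish the model from the null, in which $X$ and $y$ have the same marginals but are independent.

Arpino and Venkataramanan [2] showed that the difficulty of MSLR depends on its symmetry. For most parameters, correlation thresholding detects the signal with order $k\rho^{-2}\log p$ samples. In the symmetric balanced case SB-MSLR, where $\beta_2=-\beta_1$ and $\phi=1/2$, their low-degree calculation predicts running time $\exp(\tilde\Theta(k^2/(n\rho^4)))$.

A low-degree calculation only compares the means and variances of polynomials. It does not say that the *values* of those polynomials are useless. An algorithm could inspect their low-order digits, reduce them modulo a prime, or use them to choose further polynomials. The issue is most serious without noise, where Gaussian elimination and lattice reduction are known to defeat low-degree predictions. The discussion in [2] ends with this issue.

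We show that, for sparse planted problems, the values themselves carry almost no information.

**Signal priors.** We fix an arbitrary pair of signals. We then apply one uniformly random permutation, and one vector of random signs, to the coordinates of both. We call the model *flat antipodal* if $\beta_2=-\beta_1\in\{0,\pm1\}^p$. This case contains sparse linear regression (SLR) at $\phi=1$ and SB-MSLR at $\phi=1/2$. Noiseless SB-MSLR is equivalent to noiseless sparse phase retrieval: take absolute values in one direction, and attach random signs in the other.

**Notation.** Limits are as $p\to\infty$, and all other parameters may depend on $p$. We write $X_R$ for the columns indexed by $R$. We rescale $y$ to have unit variance and set
$$u_l=\frac{\beta_l}{\sqrt{\|\beta_l\|_2^2+\sigma^2}},\qquad \rho^2=\|u_l\|_2^2=\frac{\mathrm{SNR}}{\mathrm{SNR}+1},$$
$$m=\phi u_1+(1-\phi)u_2,\qquad M=\phi u_1u_1^\top+(1-\phi)u_2u_2^\top.$$
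For subsets $B$ of the support and $s\ge1$, define
$$v_B=\|m_B\|_2^2+\|M_{BB}\|_F^2,\qquad I_s=\max_{1\le|B|\le s}\frac{v_B}{|B|},\qquad n_s^*=\frac{2\log p}{I_s},\qquad \eta_s=s\max_l\|u_l\|_\infty^2.$$
In the flat antipodal model, $I_s=(2\phi-1)^2\rho^2/k+s\rho^4/k^2$ and $\eta_s=s\rho^2/k$.

### 1.1 Our Contributions

**The exact tradeoff for MSLR.** We prove that $n_s^*$ is the sharp detection threshold for algorithms of order $s$, defined in Section 1.3. The result holds for $k\le p^{c/s^2}$, at every SNR and mixing weight, and for all amplitudes with $\eta_s\to0$. In the flat antipodal model, recovery passes from nothing to everything at the same point. The formula also measures how narrow the hard regime is: the two terms of $I_s$ balance at $|2\phi-1|=\rho\sqrt{s/k}$.

**Low-degree bounds imply indistinguishability.** For any problem with $k$ planted columns, we show that an order-$s$ algorithm receiving $T$ bits has advantage at most
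$$T\,k^{O(s^2)}\Big(\sqrt{\chi^2_{\le s}}+k/\sqrt p\Big)^{1/3}.$$
Here $\chi^2_{\le s}$ is the low-degree chi-square divergence, with degree counted in columns. The statistics may be asymmetric and adaptively chosen, and the planted law may be noiseless.

**Disjointness with collusion.** Suppose $K$ parties hold sets, and any $s$ of them may pool their inputs to compute each message. We prove a polynomial lower bound for deciding whether one element belongs to every set, under the promise that all other elements belong to at most $s$ sets.

| Problem | Threshold in [2] (lower bound conjectural) | Threshold at fixed order $s$ (this work) |
|---|---|---|
| SLR | $\Theta(k\rho^{-2}\log p)$ | $2k\rho^{-2}\log p$ |
| SB-MSLR | $\tilde\Omega(k^2\rho^{-4})$ | $2k^2\rho^{-4}\log p/s$ |
| Noiseless sparse phase retrieval | $\tilde\Omega(k^2)$ | $2k^2\log p/s$ |

*Table 1: Flat signals. The last column is exact up to a factor $1+o(1)$ when $k\to\infty$ and $k,T=p^{o(1)}$.*

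### 1.2 Connections to Previous Work

Earlier evidence for a $k^2$ barrier in SB-MSLR came from statistical queries [9] and from a variant of planted clique [4]. The idea of spending time $p^s$ on subsets of $s$ coordinates appears for sparse PCA in [8]. Our algorithms use it with a likelihood-ratio score.

The closest work to our general theorem is by Hsieh, Kane, Kothari, Li, Mohanty and Tiegel [14]. They ask whether a small low-degree advantage forces the joint law of a list of low-degree polynomials to be nearly the same under both hypotheses. After adding noise to the planted law, they prove this in three settings: permutation-invariant Boolean vectors, symmetric polynomials of a Gaussian vector, and one constant-size subgraph count of a matrix. We give a positive answer for polynomially many arbitrary, adaptive statistics, without noise. Our hypothesis is stronger than theirs in other respects, since we need a sparse planted set and a polynomially small advantage in coordinate degree [13, 16].

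Diakonikolas, Kane, Liu and Pittas [7] treat the sign of a single polynomial in non-Gaussian component analysis. The general low-degree conjecture is false in the quasi-polynomial regime [5]. Other unconditional bounds concern bounded-depth circuits [22, 11, 6] and memory-limited passes over the samples [12]. Those models differ from ours.

Collusion protocols were introduced by Kumar, Meka and Sahai [15]. The two extreme cases of our disjointness problem are well studied: $s=1$ in [1, 3], and $s=K-1$, the number-on-the-forehead model, in [23, 24, 19]. We know of no earlier bound for the cases between them. We use a discrepancy theorem of Sherstov [24] as a black box. Approximating an acceptance probability by a polynomial goes back to Razborov [21], and taking differences over blocks of elements goes back to [23]. Rashtchian, Woodruff, Ye and Zhu [20] used disjointness without collusion to rule out linear sketches for planted problems.

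### 1.3 Aggregation Algorithms

**Definition 2.** A *query of order $s$* consists of a finite commutative monoid $(G,+)$ and a measurable $G$-valued function $f_R$ for each $R\subseteq[p]$ with $|R|\le s$. Its answer is
$$\sum_{|R|\le s}f_R(y,X_R),$$
and its cost is $\lceil\log_2|G|\rceil$.

An *algorithm of order $s$ and cost $T$* is given $y$ and random coins. It chooses queries of order $s$ adaptively, with total cost at most $T$. It then outputs any measurable function of what it has seen. It is a *search algorithm* if every query uses the monoid $(\{0,1\},\vee)$.

A query has about $p^s$ terms, so $s$ plays the role of the exponent of the running time. The definition covers the following.

- **Polynomials.** A polynomial of degree $s$ in $X$, with any dependence on $y$, is one query when its terms are rounded and added in fixed point. So is an exact polynomial over a finite field in any features of individual columns.
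- **Iterative methods.** In proximal gradient descent, iterative hard thresholding, Wirtinger flow and approximate message passing, the $j$th coordinate of the iterate $\hat\beta$ depends only on $X_j$ and earlier aggregates. Each vector $X\hat\beta=\sum_j\hat\beta_jX_j$ is an order-one query, of cost $O(nb)$ with $b$-bit arithmetic.
- **Combinatorial search.** The best $s$-subset under any $b$-bit score is found by $O(b+s\log p)$ search queries.
- **Algebra.** The span of a family of $r$-dimensional vectors over $\mathbb F_2$, each computed from $s$ columns, is a query of cost at most $r^2$. Lattice reduction or exhaustive search may be applied to all the answers.

We write $\mathrm{Succ}(s,T)$ for the supremum, over algorithms of order $s$ and cost $T$, of both of the following:

1. the difference between the acceptance probabilities under the planted and null laws;
2. the probability, under the planted law, that a single output index lies in the support.

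## 2 Main Results

### 2.1 Lower bounds for MSLR

**Theorem 1 (Sharp lower bound).** For every $\epsilon\in(0,1)$ there is $c>0$ with the following property. Suppose that $s<k$, $\eta_s\to0$ and $s^2\log k\le c\log p$. If $n\le(1-\epsilon)n_s^*$, then for all large $p$,
$$\mathrm{Succ}(s,p^c)\le p^{-c}.$$

The next theorem treats larger sparsity. A polynomial gap persists for all aggregation algorithms. For search algorithms, the whole tradeoff persists up to a constant.

**Theorem 2 (Larger sparsity).** Fix $\epsilon\in(0,1/2)$.

(a) For each fixed $s$ there is $c>0$ such that the following holds. In flat SB-MSLR with $k\to\infty$, $k\le p^{1/2-\epsilon}$ and $n\le c\rho^{-4}k\min\{k,p^c\}\log p$, we have $\mathrm{Succ}(s,p^c)\le p^{-c}$ for large $p$.

(b) In MSLR, suppose that $\eta_s\le1/2$, $k^2sT\le p^{1-\epsilon}$ and $n\le\epsilon n_s^*/8$. Then for search algorithms of order $s$ and cost $T$, both quantities in the definition of $\mathrm{Succ}$ are $O(p^{-\epsilon/4})$.

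Both theorems are proved in Appendix C.

### 2.2 Algorithms for MSLR

**Theorem 3 (Matching algorithms).** Fix $\epsilon\in(0,1)$. Suppose that $s\le k$, $\eta_s\to0$ and $n\ge(1+\epsilon)n_s^*$.

(a) One search query of order $s$ solves detection with error $o(1)$.

(b) For each fixed $s$ there is $c>0$ such that, in the flat antipodal model with $k\le p^c$, one query of order $s$ and cost $O(k\log p)$ returns the support with probability $1-o(1)$.

The proof is in Appendix D. In flat SB-MSLR, under the conditions of Theorems 2(b) and 3(a), the least successful order of a search algorithm is $s=\Theta(\lceil k^2\log p/(n\rho^4)\rceil)$. The corresponding value of $p^s$ is the running time predicted in [2].

### 2.3 Lower bounds for general planted problems

**Definition 3 (Planted columns).** Side information $y$ is drawn from an arbitrary law. Given $y$, let $\mu_y$ be a law for one column and $\nu_y$ an exchangeable law for $k$ columns. Under $\mathbb P_j$, for $0\le j\le k$, we draw $p$ i.i.d. columns from $\mu_y$ and a tuple $\xi\sim\nu_y$. We then overwrite $j$ distinct, uniformly random positions with $\xi_1,\dots,\xi_j$. The null law is $\mathbb P_0$, the planted law is $\mathbb P_k$, and the support is the set of overwritten positions. Put
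$$\delta_t=\max_{j\le\min\{t,k\}}d_{\mathrm{TV}}(\mathbb P_j,\mathbb P_0).$$

Exchangeability costs nothing, because the tuple can be shuffled. MSLR has this form, with $\nu_y$ the conditional law of the support columns. So do sparse PCA and every sparse single-index model with i.i.d. design.

**Theorem 4 (From $k$ planted columns to $s$).** There is an absolute constant $C$ such that, in every planted-column problem, for $1\le s<K\le k$, $T\ge1$ and $t=s\lceil k/K\rceil$,
$$\mathrm{Succ}(s,T)\le T\,K^{Cs^2}\big(\delta_t+k/\sqrt p\big)^{1/3}.$$

The choice $K=k$ gives $t=s$. Thus, when $k$ and $T$ are small, an order-$s$ algorithm can see the planted structure only if $s$ of its columns would be statistically visible without the rest.

Let $\chi^2_{\le s}$ be the supremum of $(\mathbb E_{\mathbb P_k}f)^2$ over all $f=\sum_{|R|\le s}f_R(y,X_R)$ with bounded real terms, $\mathbb E_{\mathbb P_0}f=0$ and $\mathbb E_{\mathbb P_0}f^2\le1$.

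**Corollary 5 (Low degree implies indistinguishability).** For $1\le s<k$ and $T\ge1$,
$$\mathrm{Succ}(s,T)\le T\,k^{Cs^2}\Big(\sqrt{\chi^2_{\le s}}+k/\sqrt p\Big)^{1/3}.$$

Both statements are proved in Appendix B, using the following communication bound.

There are $K$ parties, and party $a$ holds a finite set $S_a\subset[0,1]$ of *labels*. In an *$s$-collusion protocol*, each bit is broadcast by a coalition of $s$ parties and may depend on all their inputs. The coalition is determined by the earlier bits and by public randomness.

**Theorem 6 (Disjointness with collusion).** There is an absolute constant $C_0$ such that the following holds for integers $1\le s<K$ and $T\ge1$, and for $\epsilon\in(0,1]$. There is a random input with at most $T^3K^{C_0s^2}/\epsilon^2$ labels, each held by at most $s$ parties, such that giving one extra label to all parties changes the acceptance probability of every $T$-bit $s$-collusion protocol by at most $\epsilon$. Conditionally on who holds them, all labels are independent and uniform on $[0,1]$.

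The proof is in Appendix A.

## 3 Proof Ideas

**From statistics to communication.** We divide the columns among $K$ parties, so that each term of a query is known to some coalition. Each label names a public copy of the planted tuple, and a party holding the label inserts its share of that copy. A label held by everyone plants the signal. A label held by at most $s$ parties plants a fragment, which is statistically invisible below the threshold.

**Growing the invisible set.** We call the set of parties holding a label its *type*. Split a type into $s+1$ parts. Every coalition misses one part, so number-on-the-forehead bounds apply. They hide the label among decoys whose types omit a part. These types are smaller by a factor $s/(s+1)$, so by induction the decoys can be removed unnoticed. After $O(s\log K)$ steps we reach the full type.

**Repairing the loss.** Each step turns a very small discrepancy into a much larger one. Left uncorrected, these losses would grow doubly exponentially in the number of steps. We repair them with the identity
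$$x-1=\tfrac12(x^2-1)-\tfrac12(x-1)^2,$$
which also underlies Marchaud's inequality in approximation theory. Here $x$ stands for adding one label. The first term is the original experiment with every label doubled, and the second is two independent copies of it. Discrepancy $\gamma$ therefore improves to $(\gamma+\gamma^2)/2$, using four times as many decoys. With this repair, each induction step costs only a factor $2^{O(s)}$.

**The constant.** A set $B$ of support columns has log-likelihood ratio close to $nv_B/2$, and it has about $p^{|B|}$ possible locations. All fragments of size at most $s$ are invisible as long as $nv_B/2<|B|\log p$ for every such $B$. This is the condition $n<n_s^*$.

## 4 Discussion

Our results show that exact arithmetic and adaptivity do not break the barrier of [2], even without noise, as long as the data are reduced to a small polynomial number of bits of low-order aggregates.

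They are not lower bounds against all polynomial-time algorithms. Semidefinite programs and lattice reduction on all $p$ columns fall outside the model. Some restriction is unavoidable: lattice reduction recovers a discrete signal from one noiseless phaseless measurement given to polynomially many digits [10].

For general aggregates, the sharp result requires $k\le p^{c/s^2}$. We do not know whether the full $k^2$ barrier holds at every fixed order throughout $k\le p^{1/2-\epsilon}$. Theorem 2 is the best we can prove in that range.

## A Proof of the Communication Lower Bound

**Preliminaries and notation.** Fix $1\le s<K$. Introduce a variable $x_B$ for each nonempty $B\subseteq[K]$, and set $x_\emptyset=1$.

The monomial $\prod_Bx_B^{n_B}$ represents the random input with $n_B$ labels of type $B$, all independent and uniform on $[0,1]$. By linearity, a real polynomial $P$ represents a signed measure on inputs. We write $\langle P,F\rangle$ for the integral of a function $F$ against it, and $|P|_1$ for the sum of the absolute values of the coefficients of $P$.

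A *probability polynomial* has nonnegative coefficients summing to one. A *padding* is a probability polynomial involving only variables $x_B$ with $|B|\le s$.

A *cylinder* is a function $\prod_{|R|=s}F_R((S_a)_{a\in R})$, where $R$ ranges over coalitions and each $F_R$ is measurable with values in $\{0,1\}$. Define
$$\|P\|=\sup_{F\text{ a cylinder}}|\langle P,F\rangle|.$$

For an integer $w\ge1$, let $P^{[w]}$ be obtained by substituting $x_B^w$ for every $x_B$. For a family $\mathcal P$ of polynomials, let $\mathrm{rd}(\mathcal P)$ be the least $\gamma\ge0$ such that
$$\big\|P_1^{[w_1]}\cdots P_l^{[w_l]}\big\|\le\gamma^l\qquad\text{for all }l\ge1,\ P_i\in\mathcal P,\ w_i\ge1.$$
This is a version of Sherstov's repeated discrepancy [23] that also allows labels to be replicated.

**Lemma A.1.**

(a) $\|PH\|\le\|P\|\,|H|_1$. In particular, $\|H\|\le|H|_1$.

(b) Suppose every member of $\mathcal P'$ has the form $\sum_aP_aH_a$ with $P_a\in\mathcal P$ and $\sum_a|H_a|_1\le b$. Then $\mathrm{rd}(\mathcal P')\le b\,\mathrm{rd}(\mathcal P)$.

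(c) For each $B$ in an index set, let $P_{B,0},\dots,P_{B,h}$ satisfy $|P_{B,i}|_1\le2$. If $\mathrm{rd}\{P_{B,i}-P_{B,i-1}\}_B\le2^{-10h}$ for each $i$, then $\mathrm{rd}\{P_{B,h}-P_{B,0}\}_B\le1/2$.

*Proof.* (a) Multiplying by a monomial adds independent labels to the parties' sets. Once these labels are fixed, a cylinder remains a cylinder in the other labels. Now sum over the monomials of $H$.

(b) Expand the product and apply (a), using $|H^{[w]}|_1=|H|_1$.

(c) Suppose two families have $\mathrm{rd}\le\gamma\le4$, and all their members satisfy $|P|_1\le4$. Consider the family of sums of one member of each. A product of $l$ such sums, after any substitutions, expands into $2^l$ terms. In each term, some $l'\ge l/2$ factors come from the same family. By (a), the term has norm at most $\gamma^{l'}4^{l-l'}\le(2\sqrt\gamma)^l$. The family of sums therefore has
$$\mathrm{rd}\le4\sqrt\gamma=16(\gamma/16)^{1/2}.$$

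Apply this to adjacent intervals of the chain, merging them in pairs for $\lceil\log_2h\rceil$ rounds. Every difference $P_{B,i}-P_{B,j}$ has $|\cdot|_1\le4$, and $2^{\lceil\log_2h\rceil}\le2h$. The bound at every stage, including the last, is thus at most $16(2^{-10h})^{1/(2h)}=1/2$. ∎

For $A\subseteq[K]$, let $d(A,\gamma)$ be the least degree of a padding $Q$ satisfying
$$\mathrm{rd}\{(x_B-1)Q:B\subseteq A\}\le\gamma.$$
Put $d_j=\max_{|A|\le j}d(A,1/2)$.

If $|A|\le s$, take $Q=\prod_{\emptyset\ne B\subseteq A}(1+x_B+x_B^2+x_B^3)/4$. Then $|(x_B-1)Q|_1\le1/2$ for every $B\subseteq A$, so
$$d_s\le3\cdot2^s.\tag{1}$$

### A.1 Reducing the discrepancy

**Lemma A.2.** For $0<\gamma\le1/2$, we have $d(A,\gamma)\le64\gamma^{-2}\,d(A,1/2)$.

*Proof.* Suppose $Q$ achieves the bound $\gamma_0$, and write $E_B=(x_B-1)Q$. The padding $Q'=Q^{[2]}Q^2$ has four times the degree of $Q$, and
$$(x_B-1)Q'=\tfrac12E_B^{[2]}\,Q^2-\tfrac12E_B^2\,Q^{[2]}.$$
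Expand a product of $l$ such expressions, each with its own substitution $[w_i]$. Apart from a coefficient $\pm1/2$ and a probability polynomial, the $i$th expression contributes either one factor $E_{B_i}^{[2w_i]}$ or two factors $E_{B_i}^{[w_i]}$. By Lemma A.1(a), the product has norm at most
$$2^{-l}\sum_{j=0}^l\binom lj\gamma_0^{l+j}=\Big(\frac{\gamma_0+\gamma_0^2}{2}\Big)^l.$$

Start from $\gamma_0=1/2$ and iterate $\gamma_{i+1}=\gamma_i(1+\gamma_i)/2$. Since $\gamma_{i+1}\le3\gamma_i/4$, we have $\sum_i\gamma_i\le2$. Hence $\gamma_i\le e^22^{-i-1}\le4\cdot2^{-i}$. Choose the least $i$ with $2^i\ge4/\gamma$. The degree has then grown by a factor $4^i\le64/\gamma^2$. ∎

### A.2 Enlarging the set of parties

We use the following result of Sherstov [24]; see also [19].

**Theorem A.3 (Sherstov).** Let $Z^1,\dots,Z^l$ be independent Boolean matrices with $r$ rows and with columns indexed by $0,\dots,s$. Each is uniform among the matrices in which exactly one row has ones in all of the columns $1,\dots,s$. Let $b_i$ be the entry of that row of $Z^i$ in column $0$. For $0\le j\le s$, let $F_j(Z^1,\dots,Z^l)\in\{0,1\}$ be a function that does not depend on column $j$ of any matrix. Then
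$$\Big|\mathbb E\Big[(-1)^{b_1+\dots+b_l}\prod_{j=0}^sF_j\Big]\Big|\le\Big(\frac{2^s}{\sqrt r}\Big)^l.$$

Fix a partition $A=A_0\cup\dots\cup A_s$. For $B\subseteq A$ and $J\subseteq\{0,\dots,s\}$, put
$$B_J=B\cap\bigcup_{j\in J}A_j,\qquad B'=B\setminus A_0.$$
Let $\mathcal J$ consist of the sets $J$ that do not contain $\{1,\dots,s\}$, and let $V_B=|\mathcal J|^{-1}\sum_{J\in\mathcal J}x_{B_J}$.

**Lemma A.4.** $\ \mathrm{rd}\{(x_B-x_{B'})V_B^{\,r-1}:B\subseteq A\}\le2^{s+1}/\sqrt r$.

*Proof.* Consider a product of $l$ members, indexed by sets $B^1,\dots,B^l$, with substitutions $w_1,\dots,w_l$. Draw the matrices of Theorem A.3, and attach $w_i$ fresh uniform labels to each row of $Z^i$. A party $a\in A_j$ receives the labels of that row if $a\in B^i$ and the row has a one in column $j$.

The $r-1$ ordinary rows of each matrix are independent and uniform on $\mathcal J$. The labels of the special row have type $B^i$ if $b_i=1$, and type $(B^i)'$ otherwise. So the integral of a cylinder $F$ against the product equals $\pm2^l\,\mathbb E[(-1)^{b_1+\dots+b_l}F]$.

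Every coalition is disjoint from some $A_j$. With the labels fixed, $F$ is therefore a product of the form in Theorem A.3, and the bound follows. ∎

**Lemma A.5.** For $j\ge s$, we have $d_{j+\lfloor j/s\rfloor}\le2^{200s}d_j$.

*Proof.* Let $|A|\le j+\lfloor j/s\rfloor$. Partition $A$ into $s+1$ parts whose sizes differ by at most one. Then $|A\setminus A_i|\le\lceil s|A|/(s+1)\rceil\le j$ for every $i$. Set
$$\gamma=2^{-10(s+2)},\qquad r=4^{s+1}/\gamma^2,\qquad \gamma'=\gamma/(2r)=2^{-32s-63}.$$
By Lemma A.2, each $A\setminus A_i$ has a padding $Q_i$ of degree at most $64d_j/\gamma'^2$ that achieves $\gamma'$. Their product $Q=Q_0\cdots Q_s$ has degree at most $2^{200s}d_j$. We show that $Q$ achieves $1/2$ for $A$.

For $J\in\mathcal J$, let $\iota(J)$ be the least element of $\{1,\dots,s\}\setminus J$. Obtain $V_{B,i}$ from the sum defining $V_B$ by replacing the term $x_{B_J}$ with $1$ whenever $\iota(J)\le i$. Thus $V_{B,0}=V_B$ and $V_{B,s}=1$. Consider the chain
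$$0,\quad (x_B-x_{B'})V_{B,0}^{\,r-1}Q,\quad\dots,\quad(x_B-x_{B'})V_{B,s}^{\,r-1}Q,\quad(x_B-1)Q.$$
It has $s+2$ steps, and every entry has $|\cdot|_1\le2$. We bound $\mathrm{rd}$ for each step, as $B$ ranges over the subsets of $A$.

- The first step has $\mathrm{rd}\le2^{s+1}/\sqrt r=\gamma$, by Lemmas A.4 and A.1(b).
- For $1\le i\le s$, the next difference is, up to sign,
$$(x_B-x_{B'})\Big(\sum_{a=0}^{r-2}V_{B,i-1}^{\,a}V_{B,i}^{\,r-2-a}\Big)\cdot\frac1{|\mathcal J|}\sum_{J:\,\iota(J)=i}(x_{B_J}-1)Q.$$
Each $B_J$ here lies in $A\setminus A_i$, and $Q$ is $Q_i$ times a probability polynomial. Lemma A.1(b) gives $\mathrm{rd}\le2r\gamma'=\gamma$.
- The last difference is $(x_{B'}-1)Q$ with $B'\subseteq A\setminus A_0$, so $\mathrm{rd}\le\gamma'$.

Lemma A.1(c) completes the proof. ∎

### A.3 Proof of Theorem 6

For $j\ge s$ we have $j+\lfloor j/s\rfloor\ge j(1+1/(2s))$. So $2s$ applications of Lemma A.5 at least double $j$. Together with (1) and Lemma A.2, this gives an absolute constant $C_1$ with
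$$d([K],\gamma)\le K^{C_1s^2}\gamma^{-2}\qquad(0<\gamma\le1/2).$$
Take $\gamma=\epsilon/(20T)$, let $Q$ be a padding that attains this bound, and put $\bar Q=Q^{T+1}$. The random input is the one represented by $\bar Q$. Its number of labels is at most $\deg\bar Q\le T^3K^{C_0s^2}/\epsilon^2$.

Fix a protocol, and let $\alpha(P)$ be the integral of its acceptance probability against $P$. For fixed public randomness, the indicator of each transcript is a cylinder, and there are at most $2^T$ transcripts. Hence $|\alpha(P)|\le2^T\|P\|$.

Write $x=x_{[K]}$ and $N=\lceil2T^2/\epsilon\rceil$, so that $T+1\le N\le3T^2/\epsilon$. The polynomial
$$g(q)=\alpha\big((1-q+qx)^N\bar Q\big)$$
takes values in $[0,1]$ for $q\in[0,1]$. On this interval,
$$\frac{|g^{(T+1)}(q)|}{(T+1)!}=\binom N{T+1}\Big|\alpha\Big(\big((x-1)Q\big)^{T+1}(1-q+qx)^{N-T-1}\Big)\Big|\le\frac12\Big(\frac{2eN\gamma}{T+1}\Big)^{T+1}\le\frac12.$$
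The degree-$T$ Taylor polynomial of $g-1/2$ at zero is therefore bounded by $1$ in absolute value on $[0,1]$. By Markov's polynomial inequality, its derivative is bounded there by $2T^2$. Since $g'(0)=N\alpha((x-1)\bar Q)$, we obtain
$$|\alpha(x\bar Q)-\alpha(\bar Q)|\le2T^2/N\le\epsilon.\qquad∎$$

## B Proofs of the Reductions

### B.1 Proof of Theorem 4

We may assume that $T$ is an integer. Put $\Delta=\delta_t+k/\sqrt p$, $T'=2K^sT$ and $\epsilon=T'\Delta^{1/3}$. If $\epsilon>1$, the claim is trivial for $C\ge2$. Otherwise, take the random input of Theorem 6 for $T'$ and $\epsilon$. It has at most $D=T'^3K^{C_0s^2}/\epsilon^2$ labels, which we call decoys.

**Building the data.** Divide $[k]$ among the parties, giving each at most $\lceil k/K\rceil$ indices. Let $h=\lfloor p/k\rfloor$, and say that a label $\omega$ has *address* $\lceil h\omega\rceil$. The public randomness consists of the algorithm's coins and the following objects:

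- the side information $y$ and a null matrix $X^0$;
- tuples $\xi^1,\dots,\xi^h\sim\nu_y$, independent given $y$;
- a uniformly random injection $\pi:[k]\times[h]\to[p]$.

Position $\pi(i,b)$ belongs to the party that owns $i$. It contains $\xi^b_i$ if that party holds a label with address $b$. In every other case, a position keeps its column of $X^0$. Call the resulting matrix $X$.

**Simulating the algorithm.** Every set of at most $s$ columns is known to some coalition. Assign each term of a query to one such coalition, and let each coalition broadcast the aggregate of its terms. The whole simulation uses at most $K^sT$ bits.

**The law of the data.** Condition on the types of the decoys. Including the extra label if it is present, two labels share an address with probability at most $\binom{D+1}2/h\le2D^2k/p$.

When the addresses are distinct, each decoy plants at most $t$ columns of its own tuple, and the extra label plants a full tuple. The positions are uniform subject to being disjoint. If each label instead chose its positions independently of the other labels, they would overlap with probability at most $D^2k^2/p$.

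In this independent version, overwrite $X^0$ with the decoys one at a time, and with the full tuple last. Omitting the first decoy changes the law by at most $\delta_t$, because all later operations use only $y$ and fresh randomness. Repeating this removes every decoy.

So $(y,X)$ is within total variation distance
$$\min\{1,\ D\delta_t+3D^2k^2/p\}\le3D\Delta$$
of $\mathbb P_0$ without the extra label, and of $\mathbb P_k$ with it. In the second case the bound holds jointly with the positions of the full tuple.

**Detection.** By Theorem 6, the acceptance probabilities under $\mathbb P_k$ and $\mathbb P_0$ differ by at most $\epsilon+6D\Delta$.

**Finding an index.** If the algorithm outputs $\pi(i,b)$, let every party announce whether it holds a label with address $b$, and accept if all do. Reject in all other cases. The total length is at most $K^sT+K\le T'$.

This protocol accepts whenever the output is a position of the full tuple. Without the extra label it can accept only if two addresses coincide, since $s<K$. So the output lies in the support with probability at most $\epsilon+6D\Delta$.

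Finally,
$$\epsilon+6D\Delta=T'\Delta^{1/3}\big(1+6K^{C_0s^2}\big)\le TK^{Cs^2}\Delta^{1/3}$$
for a sufficiently large absolute constant $C$. ∎

### B.2 Proof of Corollary 5

By Theorem 4 with $K=k$, it suffices to show that $2\delta_s\le\sqrt{\chi^2_{\le s}}$.

Let $|F(y,X)|\le1$. Conditionally on $y$, take its Efron–Stein decomposition $F=\sum_RF_R(y,X_R)$ under $\mu_y^{\otimes p}$ [17]. Each $F_R$ is bounded and integrates to zero in each of its columns. It therefore contributes to $\mathbb E_{\mathbb P_j}F$ only when all of $R$ is overwritten. By exchangeability,
$$\mathbb E_{\mathbb P_j}F_R=\frac{\binom j{|R|}}{\binom p{|R|}}\,\mathbb E\,F_R(y,\xi_1,\dots,\xi_{|R|})\qquad(|R|\le k).$$
For $j\le s$, it follows that
$$\mathbb E_{\mathbb P_j}F-\mathbb E_{\mathbb P_0}F=\mathbb E_{\mathbb P_k}f,\qquad f=\sum_{1\le|R|\le j}\frac{\binom j{|R|}}{\binom k{|R|}}F_R.$$
Under $\mathbb P_0$, the function $f$ has mean zero, and by orthogonality its second moment is at most one. Taking the supremum over $F$ proves the claim. ∎

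## C Proofs of the Lower Bounds for MSLR

We condition on the random signs, which do not affect $v_B$. Here $\mathbb E_0$ denotes expectation under the null.

For a set $B$ of support coordinates, let $L_B$ be the density of $y$ and these columns, relative to the null. It exists when $\eta_{|B|}<1$. Integrating out the columns outside $B'\subseteq B$ gives $L_{B'}$, and $L_\emptyset=1$. Put $\Lambda_B=nv_B/2$.

### C.1 Likelihood estimates

**Lemma C.1.**

(a) If $\eta_{|B|}\le1/2$, then $\mathbb E_0L_B^2\le e^{2nv_B}$.

(b) For each $\lambda\in(0,1/2]$ there is $\eta^\circ>0$ such that the following holds when $\eta_{|B|}\le\eta^\circ$. For every $\Lambda\ge\Lambda_B$, each of the events
$$\log L_B>\Lambda_B+3\lambda\Lambda,\qquad\log L_B<\Lambda_B-3\lambda\Lambda$$
has planted probability at most $e^{-\lambda^2\Lambda}$. The first bound also holds if fixed signs are applied to the columns before $L_B$ is evaluated.

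*Proof.* Write $\eta=\eta_{|B|}$ and $(\phi_1,\phi_2)=(\phi,1-\phi)$. Let $H_i$ be the orthonormal Hermite polynomials. By Mehler's formula, the density of one sample is $\ell=1+\sum_{i\ge1}g_i$, where
$$g_i(y,x)=\sum_l\phi_l\,\|u_{l,B}\|_2^i\,H_i(y)\,H_i\big(\langle x,u_{l,B}\rangle/\|u_{l,B}\|_2\big).$$
Terms with $u_{l,B}=0$ are read as zero. The $g_i$ are orthogonal, and
$$a_i:=\|g_i\|_2^2=\sum_{l,l'}\phi_l\phi_{l'}\langle u_{l,B},u_{l',B}\rangle^i.$$
Thus $a_1+a_2=v_B\le2\eta$, and $a_i\le\eta^{i-2}a_2$ for $i\ge2$. Therefore
$$v_B\le\|\ell-1\|_2^2\le v_B/(1-\eta).$$
Taking the product over the $n$ samples gives (a).

For (b), note that $g_i$ has degree $2i$. Gaussian hypercontractivity [17] gives $\|g_i\|_3\le2^i\sqrt{a_i}$. When $\eta\le1/16$, summing over $i$ yields $\|\ell-1\|_3\le10\sqrt{v_B}$.

For $z\ge0$ and $|\theta|\le1/2$,
$$z^{1+\theta}=1+(1+\theta)(z-1)+\tfrac12\theta(1+\theta)(z-1)^2+O(|z-1|^3),$$
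with an absolute constant. This follows from Taylor's theorem for $z\ge1/2$, and from boundedness for $z<1/2$. Hence
$$\mathbb E_0\ell^{1+\theta}=1+\tfrac12\theta(1+\theta)v_B+O(v_B\sqrt\eta).$$
For $\eta$ small enough in terms of $\lambda$, we obtain
$$\mathbb E_0L_B^{1\pm\lambda}\le\exp\big((\pm\lambda+2\lambda^2)\Lambda_B\big).$$
The left side is the planted expectation of $L_B^{\pm\lambda}$, so Markov's inequality gives both tail bounds.

If $L'_B$ is a sign-changed version, it has the same null law as $L_B$. Hölder's inequality gives $\mathbb E_0[L_B(L'_B)^\lambda]\le\mathbb E_0L_B^{1+\lambda}$, which proves the last claim. ∎

Let $\mathbb P^B$ be the law in which only the columns in $B$ are planted, at uniformly random positions. The law $\mathbb P_j$ of Definition 3 is a mixture of such laws with $|B|=j$. To bound $\delta_t$, it therefore suffices to bound $d_{\mathrm{TV}}(\mathbb P^B,\mathbb P_0)$ for $|B|\le t$.

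The density of $\mathbb P^B$ is $\bar L=\mathbb E_aL_B(y,X_a)$, where $a:B\to[p]$ is a uniform injection. For two independent injections and $i\ge1$,
$$\Pr[\text{their images share exactly }i\text{ positions}]\le(|B|^2/p)^i.\tag{2}$$

### C.2 Proof of Theorem 1

Fix $B$ with $|B|\le s$. Each nonempty $B'\subseteq B$ satisfies $\Lambda_{B'}\le(1-\epsilon)|B'|\log p$. Call a tuple of columns indexed by $B$ *good* if
$$L_{B'}\le p^{(1-\epsilon/2)|B'|}\quad\text{for every nonempty }B'\subseteq B.$$
Apply Lemma C.1(b) with $\lambda=\epsilon/6$ and $\Lambda=|B'|\log p$. Since $s=O(\sqrt{\log p})$, the planted tuple fails to be good with probability
$$b\le\sum_{i\ge1}(sp^{-\lambda^2})^i\le2sp^{-\lambda^2}.$$

Let $\tilde L=\mathbb E_a[L_B(y,X_a)\mathbf 1\{X_a\text{ is good}\}]$. Both $\bar L-\tilde L$ and $1-\mathbb E_0[\tilde L\mid y]$ are nonnegative, and each has null expectation $b$. So
$$2d_{\mathrm{TV}}(\mathbb P^B,\mathbb P_0)=\mathbb E_0|\bar L-1|\le2b+\sqrt{\mathbb E_0\mathrm{Var}_0(\tilde L\mid y)}.$$

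Pairs of injections with disjoint images contribute nothing to the conditional variance. Suppose that $a$ and $a'$ share $i\ge1$ positions, and let $B'$ be the indices that $a'$ sends to them. Integrate the term for $a'$ over its unshared columns. The result is at most
$$L_{B'}\mathbf 1\{L_{B'}\le p^{(1-\epsilon/2)i}\}\le p^{(1-\epsilon/2)i}.$$
The term for $a$ then integrates to at most one. By (2),
$$\mathrm{Var}_0(\tilde L\mid y)\le\sum_{i\ge1}(s^2p^{-\epsilon/2})^i\le2s^2p^{-\epsilon/2}.$$

It follows that $\delta_s\le p^{-\epsilon^2/40}$ for large $p$. Theorem 4 with $K=k$ now gives
$$\mathrm{Succ}(s,p^c)\le p^{(C+1)c}\big(p^{-\epsilon^2/40}+p^{c-1/2}\big)^{1/3}.$$
This is at most $p^{-c}$ when $c$ is small enough in terms of $\epsilon$. ∎

### C.3 Proof of Theorem 2(a)

Take $K=\min\{k,\lfloor p^{\epsilon/(20Cs^2)}\rfloor\}$ and $t=s\lceil k/K\rceil\le2sk/K$. Since $K\to\infty$, eventually $t\le k$ and $\eta_t\le1/2$. In SB-MSLR we have $I_t=t\rho^4/k^2$. For small $c$, the hypothesis therefore gives $2nI_t\le\epsilon\log p$.

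Let $|B|\le t$, and consider two injections that share $i$ positions. Integrate out the unshared columns, then use Cauchy–Schwarz and Lemma C.1(a). This gives
$$\mathbb E_0[L_B(y,X_a)L_B(y,X_{a'})]\le e^{2niI_t}\le p^{\epsilon i}.$$
By (2), and because $t^2/p\le p^{-2\epsilon}$, we get $\mathbb E_0\bar L^2-1\le2p^{-\epsilon}$. Thus $\delta_t\le p^{-\epsilon/2}$.

For $c\le\epsilon/20$, Theorem 4 yields
$$\mathrm{Succ}(s,p^c)\le p^{\epsilon/10}(2p^{-\epsilon/2})^{1/3}\le p^{-c}$$
for large $p$. ∎

### C.4 Proof of Theorem 2(b)

Fix the algorithm's coins. For each query answered yes, call the first set $R$ with $f_R=1$, in a fixed ordering, its *witness*.

Draw $y$, the support columns $\xi_1,\dots,\xi_k$, a null matrix $X^\emptyset$, and a uniform injection $a:[k]\to[p]$. For $B\subseteq[k]$, obtain $X^B$ from $X^\emptyset$ by writing $\xi_i$ in position $a(i)$ for every $i\in B$. Then $X^{[k]}$ has the planted law. Let $\tau$ be the run of the algorithm on $X^\emptyset$.

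The witnesses in $\tau$ contain at most $sT$ columns and are independent of $a$. They avoid $a([k])$ except with probability $ksT/p$. Suppose they do. Then every yes-query in $\tau$ remains a yes on every $X^B$.

If the run on $X^{[k]}$ differs from $\tau$, some no-query of $\tau$ becomes a yes on $X^{[k]}$. Choose an inclusion-minimal $B$ such that some no-query of $\tau$ is a yes on $X^B$. The run on $X^B$ follows $\tau$ up to the first such query. By minimality, the witness of that query contains $a(B)$. So $1\le|B|\le s$, and the following event occurs:
$$\mathcal E_B=\{a(B)\text{ is contained in a witness of the run on }X^B\}.$$

If $\xi_B$ consisted of null columns, then $(y,X^B)$ would be independent of $a(B)$. In that case $\mathcal E_B$ would have probability at most $T(s/p)^{|B|}$. By Cauchy–Schwarz and Lemma C.1(a), its true probability is at most
$$\big(T(s/p)^{|B|}e^{2n|B|I_s}\big)^{1/2}.$$
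The hypothesis gives $e^{2nI_s}\le p^{\epsilon/2}$. The two runs therefore differ with probability at most
$$\frac{ksT}{p}+\sum_{j\ge1}\big(k^2sT\,p^{\epsilon/2-1}\big)^{j/2}=O(p^{-\epsilon/4}).$$
This proves the claim for detection. An index output by $\tau$ is independent of $a$, so it lies in the support with probability $k/p$. This proves the claim for finding an index. ∎

## D Proofs for the Algorithms

### D.1 Proof of Theorem 3(a)

Let $B$ attain $I_s$, so that $\Lambda_B\ge(1+\epsilon)|B|\log p$. Put $\lambda=\epsilon/12$. The query asks whether some ordered tuple of $|B|$ distinct columns, with some choice of signs, satisfies
$$\log L_B\ge(1-3\lambda)\Lambda_B.$$
Under the planted law, the correct tuple passes with probability at least $1-p^{-\lambda^2}$, by Lemma C.1(b).

The threshold is at least $(1+\epsilon/2)|B|\log p$, and $\mathbb E_0L_B=1$. Under the null, Markov's inequality and a union bound show that some tuple passes with probability at most $(2p^{-\epsilon/2})^{|B|}=o(1)$. ∎

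### D.2 Proof of Theorem 3(b)

In the flat antipodal model, write $L_i$ and $\Lambda_i$ for the quantities attached to $i$ coordinates on which $\beta_1=1$. Then $L_i$ is symmetric in its columns, $\Lambda_i\le(i/s)\Lambda_s$ for $i\le s$, and $\Lambda_s\ge(1+\epsilon)s\log p$. Put $\lambda=\epsilon/(24s)$ and $c=\lambda^2/2$.

Accept a set of $s$ columns if $\log L_s\ge(1-3\lambda)\Lambda_s$ for some choice of signs. The query returns the union of the accepted sets. Its monoid consists of the subsets of $[p]$ of size at most $k$, together with an absorbing symbol for larger unions. Its cost is $O(k\log p)$.

Apply Lemma C.1(b) with $\Lambda=\Lambda_s$. Except with probability $s(2kp^{-\lambda^2})^s=o(1)$, both of the following hold:

1. every $s$-subset of the support is accepted;
2. every signed $i$-subset of the support with $i<s$ satisfies $\log L_i\le\Lambda_i+3\lambda\Lambda_s$.

Condition on $y$ and the support columns, and assume these two events. Consider a signed $s$-set containing exactly $i<s$ support columns. Its other columns are independent null columns. So the conditional mean of its score $L_s$ equals $L_i$ evaluated on its support part. By Markov's inequality, it passes with probability at most
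$$\exp(\Lambda_i-\Lambda_s+6\lambda\Lambda_s)\le\exp\Big(-\frac{s-i}{s}\Big(1-\frac\epsilon4\Big)\Lambda_s\Big)\le p^{-(s-i)(1+\epsilon/2)}.$$
There are at most $2^sk^ip^{s-i}$ such signed sets. Summing over $i<s$, the probability that any of them passes is at most $s(2k)^sp^{-\epsilon/2}=o(1)$. Hence the union of the accepted sets equals the support with probability $1-o(1)$. ∎
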